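\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,urlcolor=black,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NW}{\mathsf{NW}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the PTAS for Asymmetric Nash Welfare\\ with Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing indivisible goods among agents who share one additive valuation but have arbitrary positive weights, so as to maximize the weighted geometric mean of their utilities. Garg, Husi\'c, Murhekar and V\'egh showed that this problem has a PTAS. Their proof encodes sets of goods as rounded configurations, translates configurations between scales, and decodes an allocation from a path of configurations.

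We give a simpler, self-contained proof that needs none of these steps. Our algorithm is a knapsack-style dynamic program on actual partial allocations: whenever two of them use the same large goods and have the same rounded total value, it keeps the better one. The analysis is a single induction. For $m$ goods and any number of agents, the algorithm finds a $(1-\varepsilon)$-approximation in time $(m+1)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length.
\end{abstract}

\section{Introduction}

A basic question in fair division is how to share indivisible goods among agents with unequal entitlements. A standard answer is to maximize the \emph{Nash welfare}, the geometric mean of the utilities weighted by the entitlements. For additive valuations with positive optimum, a maximum Nash welfare (MNW) allocation is Pareto optimal and satisfies a relaxed form of envy-freeness. This holds both for equal weights, the \emph{symmetric} case~\cite{CKMPSW}, and for arbitrary weights, the \emph{asymmetric} case~\cite{CISZ}.

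Finding an MNW allocation is NP-hard, so one looks for approximations. For asymmetric agents with general additive valuations, Feng and Li~\cite{FL} come within a factor $e^{1/e}+\varepsilon$ of the optimum. More is possible when the valuations are identical. For symmetric agents, Nguyen and Rothe~\cite{NR} gave a polynomial-time approximation scheme (PTAS), and Inoue and Kobayashi~\cite{IKo} gave a scheme with additive error. Nguyen and Elbassioni~\cite{NE} treat a fixed number of valuation types, also without weights, and show that even one type admits no FPTAS unless $\mathrm{P}=\mathrm{NP}$.

Weights make the identical case harder, because bundles on many different scales must be assembled, and a good that is negligible for one agent may be decisive for another. The main theorem of Garg, Husi\'c, Murhekar and V\'egh~\cite{GHMV} is that a PTAS exists nevertheless. They adapt the scheme of Epstein and Sgall~\cite{ES} for uniformly related machines, whose predecessors include~\cite{HS,AE}. We know of no other proof of their theorem. Later schemes for related machines~\cite{EL,KL,Jansen} aim at better running times and are stated for scheduling objectives.

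We give a simpler proof of the same theorem. From~\cite{ES,GHMV} we retain the idea of serving the agents in order of weight, while remembering the large goods used so far and only the volume of the small ones. In those papers this information is an abstract \emph{configuration}, and the volume is measured in units comparable to the entire error that an agent can afford. Much of the proof in~\cite{GHMV} is therefore spent on keeping errors from accumulating when the scale changes, and on turning configurations back into goods.

Two changes remove this work. First, we store actual partial allocations, and use the summary only to decide which ones to discard. Whatever we store is feasible, and its bundle values are known. Second, with $n$ agents we measure volume $n$ times more finely. This costs a factor $n$ in the number of states and allows the errors simply to add up. Both changes come from the classical technique of trimming the state space~\cite{IK,HoS,Woe}, which also underlies the FPTAS for Nash welfare with a constant number of agents~\cite{NNRR},~\cite[Section~5]{GHMV}. Our contribution is to show that, with a suitable summary and a one-sided invariant, trimming handles any number of agents with identical additive valuations. Table~\ref{tab:compare} compares the two proofs. Our exponent is also $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in place of $O(\varepsilon^{-2})$, although this is merely the usual benefit of geometric rounding.

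\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}\hline
\textbf{Step} & \textbf{Proof in \cite{GHMV}} & \textbf{This proof}\\\hline\hline
Order an optimal allocation & Lemma 1 & Lemma~\ref{lem:order}\\\hline
Define and count the states & Defs.\ 2, 3; Lemma 2 & Def.~\ref{def:sig}; Lemma~\ref{lem:count}\\\hline
Translate states between scales & Def.\ 4; Lemma 3 & not needed\\\hline
Recover goods from states & Lemma 4 & not needed\\\hline
Compare state values with bundle values & Lemmas 5, 7 & not needed\\\hline
Show that a good solution is retained & Defs.\ 5, 6; Lemma 6 & Lemma~\ref{lem:main}\\\hline
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\section{Preliminaries}

\paragraph{Problem instance.}
Write $[k]=\{1,\dots,k\}$, so that $[0]=\emptyset$. The agents are $[n]$ and the goods are $[m]$. Agent $i$ has a rational weight $\eta_i>0$, scaled so that $\sum_i\eta_i=1$. Good $j$ has a rational value $u_j\ge0$, and every agent values a set $A$ at $u(A)=\sum_{j\in A}u_j$. We write $|I|$ for the binary length of the input.

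\paragraph{Allocation.}
A \emph{partial allocation} is a tuple $\x=(\x_1,\dots,\x_i)$ of disjoint bundles for the first $i$ agents. Its \emph{union} is $\x_1\cup\dots\cup\x_i$. It is an \emph{allocation} if $i=n$ and its union is $[m]$.

\paragraph{Maximum Nash welfare.}
An MNW allocation maximizes $\NW(\x)=\prod_i u(\x_i)^{\eta_i}$. Goods of value zero can go to anyone, so we assume that all $u_j>0$. We also assume $m\ge n$, as otherwise every allocation has Nash welfare zero. An MNW allocation then has no empty bundle.

\section{PTAS for Identical Agents}

We prove Theorem~1 of~\cite{GHMV} in the following form.

\begin{theorem}\label{thm:ptas}
For asymmetric agents with identical additive valuations and any $\varepsilon\in(0,1/2]$, an allocation with at least $1-\varepsilon$ times the maximum Nash welfare can be computed in time $(m+1)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\cdot\poly(|I|)$.
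\end{theorem}

The idea is to imitate an optimal allocation one agent at a time. Each agent takes the large goods of her optimal bundle, and then takes the least valuable free goods until she almost reaches her optimal utility. She never exceeds that utility, so enough is left for the agents after her. The algorithm tries all moves of this form and discards near-duplicates.

Let $\delta=1/\lceil 3/\varepsilon\rceil$. We assume for now that \emph{every $u_j$ is an integer power of $1+\delta$}; the proof of Theorem~\ref{thm:ptas} accounts for this rounding. Number the agents and the goods so that
\[\eta_1\le\dots\le\eta_n\qquad\text{and}\qquad u_1\le\dots\le u_m.\]
To break ties between equal goods, call a set \emph{canonical} if, along with any good, it contains all lower-numbered goods of the same value. Every set $[r]$ is canonical, and so is any union of canonical sets. Apart from this tie-breaking, our first lemma is Lemma~1 of~\cite{GHMV}.

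\begin{lemma}\label{lem:order}
Some MNW allocation $\y$ is \emph{ordered}, meaning that $0<u(\y_1)\le\dots\le u(\y_n)$ and that each set $\y_1\cup\dots\cup\y_i$ is canonical.
\end{lemma}
\begin{proof}
Start from any MNW allocation. By the rearrangement inequality, handing out its bundles in non-decreasing order of value does not lower $\sum_i\eta_i\log u(\y_i)$. Then permute the goods of each value so that agent $1$ holds the lowest-numbered ones, agent $2$ the next ones, and so on. This changes no utility.
\end{proof}

\subsection{Key Definitions}

\begin{definition}[Head and signature]\label{def:sig}
Let $w(A)$ be the largest value of a good in $A$, with $w(\emptyset)=0$. The \emph{head} of $A$ is
\[\head(A)=\{j\in A: u_j>\delta w(A)\}.\]
The \emph{signature} of a nonempty set $A$ is the pair
\[\left(\head(A),\ \left\lfloor\frac{u(A)}{\delta w(A)/n}\right\rfloor\right).\]
Let $\cH$ be the family of heads of nonempty canonical sets.
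\end{definition}

The head of $A$ contains its most valuable goods, so it determines $w(A)$. Hence the values of two sets $A,A'$ with the same signature differ by less than $\delta w(A)/n$. Note also that every member of $\cH$ is canonical.

\begin{lemma}\label{lem:count}
Let $K=\lceil\log_{1+\delta}(1/\delta)\rceil$. Then $|\cH|\le m(m+1)^K$, and $\cH$ can be listed in $(m+1)^{O(K)}$ steps. The nonempty canonical sets have at most $|\cH|\cdot mn/\delta$ distinct signatures.
\end{lemma}
\begin{proof}
A member of $\cH$ is specified by its largest value $w$ and by its number of goods of each of the $K$ possible values in $(\delta w,w]$. Running through these choices lists $\cH$. Since $w(A)\le u(A)\le m\,w(A)$, the second entry of a signature is an integer between $1$ and $mn/\delta$.
\end{proof}

\subsection{The PTAS}

We compare partial allocations by
\[\score(\x_1,\dots,\x_i)=\sum_{h\le i}\eta_h f(u(\x_h)),\qquad\text{where } f(t)=\lfloor\log_{1+\delta}t\rfloor.\]
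The floor serves only to keep the arithmetic rational.

\begin{algorithm}[ht]
\caption{Dynamic program on partial allocations}\label{alg:ptas}
\begin{algorithmic}[1]
\State Let the list $L_0$ consist of the empty tuple.
\For{$i=1,\dots,n$}
  \For{each $\x\in L_{i-1}$, each $H\in\cH$ and each $r\in\{0,\dots,m\}$}
    \State Let $Z=(H\cup[r])\setminus A$, where $A$ is the union of $\x$.
    \State If $Z\ne\emptyset$, form the candidate $(\x_1,\dots,\x_{i-1},Z)$.
  \EndFor
  \State Group these candidates by the signature of their union.
  \State Let $L_i$ consist of one candidate of highest score from each group.
\EndFor
\State \Return a member of $L_n$ of highest score, with all unused goods given to agent $n$.
\end{algorithmic}
\end{algorithm}

The next lemma says that the lists keep pace with any ordered allocation.

\begin{lemma}\label{lem:main}
Let $\y$ be an ordered allocation, and put $B_i=\y_1\cup\dots\cup\y_i$. For each $i\in\{0,\dots,n\}$, the list $L_i$ contains a partial allocation $\x$, with union $A$, such that
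\begin{enumerate}
\item[(a)] $\head(A)=\head(B_i)$,
\item[(b)] $u(A)\le u(B_i)+i\cdot\delta w(B_i)/n$,
\item[(c)] $\score(\x)\ge\sum_{h\le i}\eta_h f\big((1-\delta)u(\y_h)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The empty tuple works for $i=0$. Let $i\ge1$, and let $\x\in L_{i-1}$, with union $A$, satisfy (a)--(c) for $i-1$. Write $w=w(B_i)$ and $v=u(\y_i)$. Every good of $B_i$ lies in a bundle of value at most $v$, because $\y$ is ordered. Hence
\begin{equation}\label{eq:scale}
w(B_{i-1})\le w\le v.
\end{equation}
Let $[q]$ be the set of all goods of value at most $\delta w$, and let $H=B_i\setminus[q]=\head(B_i)\in\cH$. By (a), the sets $A$ and $B_{i-1}$ contain the same goods of value above $\delta w(B_{i-1})$. In particular,
\begin{equation}\label{eq:agree}
A\setminus[q]=B_{i-1}\setminus[q].
\end{equation}

\emph{Choosing a bundle.}
Consider the bundles $Z_r=(H\cup[r])\setminus A$ for $r=0,\dots,q$. By~\eqref{eq:agree}, the first one is $Z_0=H\setminus B_{i-1}\subseteq\y_i$, so $u(Z_0)\le v$. The last one contains $B_i\setminus A$, so (b) and~\eqref{eq:scale} give
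\[u(Z_q)\ \ge\ u(B_i)-u(A)\ \ge\ v-\delta w\ \ge\ (1-\delta)v.\]
Each step from $Z_{r-1}$ to $Z_r$ adds value at most $\delta w\le\delta v$. Therefore the least $r$ with $u(Z_r)\ge(1-\delta)v$ satisfies
\begin{equation}\label{eq:bundle}
(1-\delta)v\le u(Z_r)\le v.
\end{equation}

\emph{Checking the invariant.}
As $Z_r\neq\emptyset$, the algorithm forms the candidate $\x'=(\x_1,\dots,\x_{i-1},Z_r)$, whose union is $A'=A\cup H\cup[r]$. By~\eqref{eq:agree} and $r\le q$, we have $A'\setminus[q]=H$. Thus $w(A')=w$ and $\head(A')=H$, so $\x'$ satisfies (a) for $i$. It satisfies (c) for $i$ by the lower bound in~\eqref{eq:bundle}, since $f$ is non-decreasing. The upper bound in~\eqref{eq:bundle} gives
\[u(A')\le u(A)+v\le u(B_i)+(i-1)\cdot\delta w/n.\]
Now take the member of $L_i$ that was kept from the group of $\x'$. Its union has head $H$ and value less than $u(A')+\delta w/n$, and its score is at least that of $\x'$. So it satisfies (a)--(c) for $i$.
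\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Round each input value down to an integer power of $1+\delta$, and run Algorithm~\ref{alg:ptas}. Let $\y$ be an ordered MNW allocation of the rounded instance, as given by Lemma~\ref{lem:order}. By Lemma~\ref{lem:main}, the list $L_n$ is nonempty, and in the rounded instance the output $\x$ satisfies
\[\log_{1+\delta}\NW(\x)\ \ge\ \score(\x)\ \ge\ \sum_i\eta_i f\big((1-\delta)u(\y_i)\big)\ \ge\ \log_{1+\delta}\big((1-\delta)\NW(\y)\big)-1.\]
Rounding divides the Nash welfare of any allocation by a factor between $1$ and $1+\delta$. For the input values, the approximation ratio is therefore at least
\[\frac{1-\delta}{(1+\delta)^2}\ \ge\ (1-\delta)^3\ \ge\ 1-\varepsilon.\]

By induction, the union $A\cup H\cup[r]$ of every candidate is canonical. Hence $|L_i|\le|\cH|\cdot mn/\delta$ by Lemma~\ref{lem:count}. Each list member yields at most $(m+1)|\cH|$ candidates, so there are $(m+1)^{O(K)}$ candidates in total, and $K=O(\varepsilon^{-1}\log\varepsilon^{-1})$. All exponents of $1+\delta$ that occur are $O(|I|/\delta)$ in absolute value. The initial rounding, and the score and signature of each candidate, can thus be computed exactly in $\poly(|I|,1/\delta)$ time.
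\end{proof}

\subsection{Extensions}

The proof of Lemma~\ref{lem:main} uses nothing about $f$ except that it is non-decreasing. Changing $f$ therefore handles the weighted $p$-mean welfare
\[M_p(\x)=\Big(\sum_i\eta_i\,u(\x_i)^p\Big)^{1/p},\]
which is taken to be $0$ if $p<0$ and some utility is $0$. For equal weights, a PTAS is given in~\cite[Theorem~2]{GHMV}.

\begin{theorem}\label{thm:pmean}
For each fixed rational $p\ne0$, maximizing $M_p$ for asymmetric agents with identical additive valuations has a PTAS.
\end{theorem}
\begin{proof}
Write $p=a/b$ with integers $a$ and $b\ge1$. Set $\delta=1/\lceil(b+2)/\varepsilon\rceil$ and round the values as before. Maximizing $M_p$ is the same as maximizing $\sum_i\eta_i\phi(u(\x_i))$ for the increasing function $\phi(t)=t^p/p$. Let $f(t)=\phi(t')$, where $t'$ is $t$ rounded down to an integer power of $(1+\delta)^b$. This $f$ is non-decreasing, rational-valued and computable in polynomial time.

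Suppose first that some optimum of the rounded instance has no empty bundle. The proof of Lemma~\ref{lem:order}, with $\phi$ in place of $\log$, gives an ordered optimum $\y$. By Lemma~\ref{lem:main}(c), the output $\x$ satisfies
\[\sum_i\eta_i\phi(u(\x_i))\ge\sum_i\eta_i\phi(c\,u(\y_i)),\qquad\text{where } c=\frac{1-\delta}{(1+\delta)^b}.\]
That is, $M_p(\x)\ge c\,M_p(\y)$. For the input values the ratio is at least $c/(1+\delta)\ge1-\varepsilon$.

A positive optimum can have empty bundles only if $p>0$. In that case we also allow $m<n$. After the bundles are sorted, the empty ones belong to the first $k$ agents, for some $k$ with $\max\{0,n-m\}\le k<n$. We run the algorithm on agents $k+1,\dots,n$ for every such $k$ and return the output of highest score. The same estimate applies, since $\phi(0)=0$.
\end{proof}

\section{Discussion}

For identical additive valuations, a trimmed dynamic program is enough to give a PTAS for asymmetric Nash welfare. The one structural fact behind it is~\eqref{eq:scale}: in an ordered optimum, no good handed out so far is worth more than the current bundle. As a result, each agent can absorb both the indivisibility of the small goods and the sum of all earlier trimming errors.

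The exponent of $m$ depends on $\varepsilon$ only because heads are recorded exactly. It would be interesting to know whether a comparably short argument gives a running time of the form $g(\varepsilon)\cdot\poly(|I|)$, as has been achieved for several objectives on related machines~\cite{EL,KL,Jansen}.

\begin{thebibliography}{99}\small

\bibitem{AE} Y.~Azar and L.~Epstein. Approximation schemes for covering and scheduling on related machines. In \emph{APPROX}, LNCS 1444, pages 39--47, 1998.

\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Trans. Economics and Computation}, 7(3), 2019.

\bibitem{CISZ} M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick. Weighted envy-freeness in indivisible item allocation. \emph{ACM Trans. Economics and Computation}, 9(3), 2021.

\bibitem{EL} L.~Epstein and A.~Levin. An efficient polynomial time approximation scheme for load balancing on uniformly related machines. arXiv:1202.4072, 2012.

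\bibitem{ES} L.~Epstein and J.~Sgall. Approximation schemes for scheduling on uniformly related and identical parallel machines. \emph{Algorithmica}, 39(1):43--57, 2004. Preliminary version in ESA 1999.

\bibitem{FL} Y.~Feng and S.~Li. A note on approximating weighted Nash social welfare with additive valuations. \emph{TheoretiCS}, 4, Article 17, 2025.

\bibitem{GHMV} J.~Garg, E.~Husi\'c, A.~Murhekar, and L.~V\'egh. Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199, 2021.

\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. \emph{SIAM J. Computing}, 17(3):539--551, 1988.

\bibitem{HoS} E.~Horowitz and S.~Sahni. Exact and approximate algorithms for scheduling nonidentical processors. \emph{J. ACM}, 23(2):317--327, 1976.

\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM}, 22(4):463--468, 1975.

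\bibitem{IKo} A.~Inoue and Y.~Kobayashi. An additive approximation scheme for the Nash social welfare maximization with identical additive valuations. arXiv:2201.01419, 2022.

\bibitem{Jansen} K.~Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

\bibitem{KL} I.~Kones and A.~Levin. A unified framework for designing EPTAS's for load balancing on parallel machines. arXiv:1802.09828, 2018.

\bibitem{NNRR} N.-T. Nguyen, T.~T. Nguyen, M.~Roos, and J.~Rothe. Computational complexity and approximability of social welfare optimization in multiagent resource allocation. \emph{Autonomous Agents and Multi-Agent Systems}, 28(2):256--289, 2014.

\bibitem{NE} T.~T. Nguyen and K.~Elbassioni. Maximizing $p$-mean social welfare in the high-multiplicity setting: Few agent types and few item types. arXiv:2610.04417, 2026.

\bibitem{NR} T.~T. Nguyen and J.~Rothe. Minimizing envy and maximizing average Nash social welfare in the allocation of indivisible goods. \emph{Discrete Applied Mathematics}, 179:54--68, 2014.

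\bibitem{Woe} G.~J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? \emph{INFORMS J. Computing}, 12(1):57--74, 2000.

\end{thebibliography}
\end{document}
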